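# A Short Proof That Boosting Learns r-of-k Functions in O(kr log m) Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-of-$k$ function tests whether at least $r$ out of $k$ designated Boolean variables are true. Hatano and Watanabe [HWat04] proved that InfoBoost (confidence-rated AdaBoost) fits $m$ examples of such a function in $O(kr\log m)$ iterations. Their main theorem bounds the normalization factor of each iteration after the first by $\sqrt{1-1/(128rk)}$. We prove this theorem in a few lines, by averaging the normalization factor over the relevant variables and applying the Cauchy–Schwarz inequality. The argument gives the stronger bound $\sqrt{1-1/(4r(k-r+1))}$ at every iteration, including the first.

## 1 Introduction

A boosting algorithm builds an accurate classifier from weak base hypotheses, adding one per iteration and reweighting the sample after each addition. If every chosen hypothesis has weighted error at most $1/2-\gamma$, then AdaBoost [FS97] fits $m$ examples in $O((1/\gamma^2)\log m)$ iterations. This estimate does not distinguish false positives from false negatives. Confidence-rated AdaBoost [SS99] and InfoBoost [Asl00] give separate coefficients to the two predictions of a base hypothesis, so they can profit when one kind of error is rare. The two algorithms coincide in our setting, and we use the name InfoBoost.

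The basic example is a disjunction of $k$ variables, where a relevant variable never gives a false positive. Hatano and Warmuth [HWar04] showed that $O(k\log m)$ iterations of InfoBoost suffice here, whereas the estimate above gives $O(k^2\log m)$. Hatano and Watanabe [HWat04] extended this to a bound of $O(kr\log m)$ for $r$-of-$k$ functions. Their main theorem (Theorem 2 of the technical report, whose numbering we use) states that the normalization factor of iteration $t\ge2$ satisfies

$$Z_t\le\sqrt{1-\frac1{128rk}}.$$

The calculation in the report ends with the constant 512 in place of 128. Our result implies the theorem with the stated constant.

Theirs is the only earlier proof that we know of. It starts from two facts: on average, the relevant variables have some advantage over random guessing, and on average they give few false positives. The obstacle is that the two averages need not be witnessed by the same variable. To find one variable with a suitable trade-off, the proof uses a case distinction and a dyadic reverse Markov inequality (Lemmas 2 and A). It then bounds the normalization factor of that variable through a second case distinction, a constrained optimization problem (Lemma B), and a Taylor estimate. It also needs the two labels to have equal weight, and it refers the case $r=1$ to [HWar04].

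Our observation is that this variable need not be found. InfoBoost minimizes the normalization factor, so it is enough to bound the *average* of that factor over the relevant variables. The factor is concave in the two error rates, so its average is controlled by the average error rates, which are exactly what we know. This removes all the steps just listed.

The ingredients are known. Formula (1) below is due to Schapire and Singer [SS99] (see also [Asl00]), who relate it to the splitting criterion of Kearns and Mansour [KM99]. Up to a factor, it is the Bhattacharyya coefficient [Bha43] of the two class-conditional distributions. The concavity of this coefficient and the identity (3) are classical. Fact 1 is the counting step in the proof of Lemma 1 of [HWat04]. Convex combinations of error pairs also appear in recent work of Bressan et al. [BBC+26], who use them to characterize which false-positive/false-negative guarantees can be boosted. Our contribution is the short route from these ingredients to the theorem, and we prove everything that we use.

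## 2 Preliminaries

Let $1\le r\le k\le n$, and let $X_1,\dots,X_n$ be the coordinate functions on $\{-1,+1\}^n$. The target $f$ is an $r$-of-$k$ function. After renaming variables, $f(x)=+1$ if at least $r$ of $X_1(x),\dots,X_k(x)$ equal $+1$, and $f(x)=-1$ otherwise. We call $X_1,\dots,X_k$ the *relevant* variables. The base hypotheses are $\mathcal H=\{X_1,\dots,X_n,+1,-1\}$. A *sample* is a list $(x_1,y_1),\dots,(x_m,y_m)$ with $y_i=f(x_i)$, and a hypothesis is *consistent* if it agrees with $f$ on every $x_i$.

For a distribution $D$ on the sample, $h\in\mathcal H$, and $b\in\{-1,+1\}$, write

$$W_+^b=\Pr_D[\,f=+1,\ h=b\,],\qquad W_-^b=\Pr_D[\,f=-1,\ h=b\,],$$

and define

$$Z_D(h)=2\sum_{b=\pm1}\sqrt{W_+^b\,W_-^b}. \tag{1}$$

---

**Input:** a sample of size $m$ and a number $T$ of iterations.

1. Start with the uniform distribution $D_1$ on the sample.
2. For $t=1,\dots,T$:
   - (a) Choose $h_t\in\mathcal H$ minimizing $Z_{D_t}(h)$, and put $Z_t=Z_{D_t}(h_t)$.
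   - (b) For $b=\pm1$, put $c_t(b)=\frac12\ln(W_+^b/W_-^b)$, computed from $D_t$ and $h_t$.
   - (c) Put $D_{t+1}(i)=D_t(i)\exp\{-y_i\,c_t(h_t(x_i))\}/Z_t$.
3. Return $f_{\rm out}=\operatorname{sign}F$, where $F(x)=\sum_t c_t(h_t(x))$.

**Figure 1: InfoBoost**

---

Figure 1 is the algorithm analyzed in [HWat04], where $c_t(b)$ is written $\alpha_t(b)\cdot b$. The number $Z_t$ is indeed the normalization factor in step (c), because

$$W_+^b e^{-c_t(b)}+W_-^b e^{c_t(b)}=2\sqrt{W_+^bW_-^b}.$$

Zero weights, which already occur for disjunctions, are treated in the natural way. If exactly one of $W_+^b,W_-^b$ vanishes, then $c_t(b)=\pm\infty$, and if both vanish, then $c_t(b)=0$. An example of weight zero keeps weight zero. If $F(x)$ has infinite terms, the earliest one determines its sign. If $Z_t=0$, the algorithm goes directly from step (b) to step 3.

The normalization factors control the training error by the following standard result, which we need only for Corollary 3.

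**Theorem 1** ([SS99, Asl00])**.** The fraction of the sample misclassified by $f_{\rm out}$ is at most $\prod_t Z_t$.

**Proof.** Let $w(i)$ be the final weight of example $i$ with all divisions by $Z_t$ omitted, so that $\sum_i w(i)=\prod_t Z_t$. When an example first meets an infinite coefficient, its weight is still positive. That coefficient therefore has the sign of its label, and the example is classified correctly. Hence a misclassified example meets only finite coefficients, and it has $w(i)=e^{-y_iF(x_i)}/m\ge1/m$. □

## 3 Main Result

We prove the theorem of Hatano and Watanabe in the following stronger form.

**Theorem 2.** For all $1\le r\le k$, every $r$-of-$k$ target, and every iteration $t\ge1$,

$$Z_t\ \le\ \sqrt{1-\frac1{4r(k-r+1)}}\ \le\ \sqrt{1-\frac1{4rk}}.$$

Fix $t$, and let $D=D_t$ and $\lambda=\Pr_D[f=+1]$. If $\lambda$ is $0$ or $1$, then $Z_t=0$ by (1), so assume $0<\lambda<1$. For $1\le j\le k$, put

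$$p_j=\Pr_D[\,X_j=+1\mid f=+1\,],\qquad q_j=\Pr_D[\,X_j=+1\mid f=-1\,],$$

and let $p=\frac1k\sum_j p_j$ and $q=\frac1k\sum_j q_j$. We use just one property of the target.

**Fact 1.** We have $p\ge r/k$ and $q\le (r-1)/k$.

**Proof.** The number of relevant variables equal to $+1$ is at least $r$ when $f=+1$ and at most $r-1$ when $f=-1$. Its conditional expectations given these two events are $kp$ and $kq$. □

**Proof of Theorem 2.** By (1),

$$Z_D(X_j)=2\sqrt{\lambda(1-\lambda)}\,\Bigl(\sqrt{p_jq_j}+\sqrt{(1-p_j)(1-q_j)}\Bigr),$$

and $2\sqrt{\lambda(1-\lambda)}\le1$. The minimum $Z_t$ is at most the average of these $k$ values. The Cauchy–Schwarz inequality $\sum_j\sqrt{u_jv_j}\le\sqrt{(\sum_ju_j)(\sum_jv_j)}$ therefore gives

$$Z_t\ \le\ \frac1k\sum_{j=1}^k\Bigl(\sqrt{p_jq_j}+\sqrt{(1-p_j)(1-q_j)}\Bigr)\ \le\ \sqrt{pq}+\sqrt{(1-p)(1-q)}. \tag{2}$$

Let $\delta=\sqrt{p(1-q)}-\sqrt{q(1-p)}$. Then

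$$\Bigl(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Bigr)^2+\delta^2=1, \tag{3}$$

since the cross terms cancel and the other four terms sum to $1$. Thus $Z_t^2\le1-\delta^2$.

Put $N=r(k-r+1)$, so that $(r-1)(k-r)=N-k$. By Fact 1, $p(1-q)\ge N/k^2$ and $q(1-p)\le(N-k)/k^2$. Hence

$$\delta\ \ge\ \frac{\sqrt N-\sqrt{N-k}}{k}\ =\ \frac1{\sqrt N+\sqrt{N-k}}\ \ge\ \frac1{2\sqrt N}. \tag{4}$$

It follows that $Z_t^2\le1-1/(4N)\le 1-1/(4rk)$. □

The bound on the number of iterations is now immediate. For comparison, Corollary 3 of [HWat04] requires $T\ge1024kr\log m+1$ and is stated for $r\le k/2$.

**Corollary 3.** Let $1\le r\le k\le n$. Given $m$ examples of an $r$-of-$k$ function, InfoBoost returns a consistent hypothesis whenever $T>8r(k-r+1)\ln m$. In particular, $T>8kr\ln m$ suffices.

**Proof.** If the algorithm stops early, then $\prod_tZ_t=0$. Otherwise Theorem 2 gives

$$\prod_{t=1}^T Z_t\le\Bigl(1-\frac1{4N}\Bigr)^{T/2}\le e^{-T/(8N)}<\frac1m.$$

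By Theorem 1, fewer than one example is misclassified. □

## 4 Concluding Remarks

If we omit the last inequality in (4), the proof gives

$$Z_t^2\ \le\ 1-\frac1{\Bigl(\sqrt{r(k-r+1)}+\sqrt{(r-1)(k-r)}\Bigr)^2}. \tag{5}$$

The right side is $1-1/k$ for disjunctions and conjunctions, and $1-1/k^2$ for the majority of an odd number $k$ of variables.

Inequality (5) is attained for every $r$ and $k$. Set all irrelevant variables to $-1$. On the relevant variables, take the $k$ cyclic shifts of a vector with exactly $r$ positive entries and the $k$ cyclic shifts of a vector with exactly $r-1$ positive entries, keeping repetitions. Under the uniform distribution on these $2k$ examples, $\lambda=1/2$, $p_j=r/k$ and $q_j=(r-1)/k$ for all $j\le k$. Every relevant variable then gives equality in (5). Every other base hypothesis is constant on the sample and has $Z_D(h)=1$. So (5) holds with equality at $t=1$. Letting $r$ and $k/r$ tend to infinity shows that the constant 4 in Theorem 2 cannot be lowered.

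This example concerns a single iteration. It does not settle the conjecture of [HWat04] that the bound $O(kr\log m)$ on the total number of iterations is tight, which would require a sample on which progress stays slow over a whole run.

## References

[Asl00] J.A. Aslam, Improving algorithms for boosting, in *Proc. 13th Annual Conference on Computational Learning Theory*, 200–207, 2000.

[BBC+26] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen, Generalized adaptive boosting and the geometry of mistakes, arXiv:2611.12696, 2026.

[Bha43] A. Bhattacharyya, On a measure of divergence between two statistical populations defined by their probability distributions, *Bull. Calcutta Math. Soc.* 35, 99–109, 1943.

[FS97] Y. Freund and R.E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, *J. Comput. Syst. Sci.* 55(1), 119–139, 1997.

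[HWar04] K. Hatano and M.K. Warmuth, Boosting versus covering, in *Advances in Neural Information Processing Systems 16*, MIT Press, 1109–1116, 2004.

[HWat04] K. Hatano and O. Watanabe, Learning r-of-k functions by boosting, Technical Report C-194, Dept. of Mathematical and Computing Sciences, Tokyo Institute of Technology. Conference version in *Proc. International Conference on Algorithmic Learning Theory*, 2004, doi:10.1007/978-3-540-30215-5_10.

[KM99] M. Kearns and Y. Mansour, On the boosting ability of top-down decision tree learning algorithms, *J. Comput. Syst. Sci.* 58(1), 109–128, 1999.

[SS99] R.E. Schapire and Y. Singer, Improved boosting algorithms using confidence-rated predictions, *Machine Learning* 37(3), 297–336, 1999.
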